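\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\BH}{{\sf bit$\times$hop}}

\begin{document}

\title{On the Worst-Case Gain of Memory-Assisted Source Coding in Vertex-Transitive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A memory unit that has learned the statistics of a server allows the traffic sent to it to be compressed by a factor $g>1$. Sardari, Beirami and Fekri found that in an Erd\H{o}s-R\'enyi graph with $N$ nodes, randomly placed memories reduce the total flow once their number passes $N^{1/g}$. We ask how much of this threshold follows from symmetry alone. Let $N^{\tau(g)}$ be the worst-case threshold, in the same model and under random placement, over all connected vertex-transitive networks whose average distance tends to infinity. We prove that $\tau(g)=1/g$ when $g=1+1/m$ for a positive integer $m$, and that $\tau(g)>1/g$ for every other $g$. For $g=2^k(1+1/m)$, with $k\ge0$ an integer, we find the exact value $\tau(g)=1/(k+1+1/m)$. For the remaining $g$ we obtain bounds, which show that $\log_2 g<1/\tau(g)\le 1+\log_2 g$ always. Thus the worst-case exponent decays only logarithmically in the link gain. The lower bounds are attained by lamplighter graphs whose degree may grow arbitrarily slowly.
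\end{abstract}

\section{Introduction}
\label{sec:intro}
The packets that a server sends to different clients share much of their statistical structure. A router that remembers earlier packets can exploit this structure, while a new client cannot. Sardari, Beirami and Fekri~\cite{SBF11} modeled this by letting a packet travel from the server to a memory unit at a fraction $1/g$ of its usual cost. For Erd\H{o}s-R\'enyi (ER) graphs with $N$ nodes, they found that the benefit becomes visible across the network when the number of randomly placed memories exceeds $N^{1/g}$.

Later work by the same authors treats line networks and random power-law graphs~\cite{SBF12,BSF16}. Each of these results concerns one model of the topology. The ER analysis uses two facts: all nodes look alike, and neighborhoods grow at a constant exponential rate. The first fact is the reason given for placing memories at random. The second is special to the model, and several questions follow. If we only know that all nodes look alike, do $N^{1/g}$ memories suffice? Does any power of $N$ below one suffice? If so, which power?

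This paper studies these questions for connected vertex-transitive networks whose average distance tends to infinity. A power below one always suffices. The ER exponent $1/g$ is valid for all such networks exactly when $g\in\{2,\frac32,\frac43,\frac54,\ldots\}$, a set that happens to contain the value $1.25$ simulated in~\cite{SBF11}. In general the worst-case exponent is of order $1/\log_2 g$, and we determine it exactly at every $g=2^k(1+1/m)$. At $g=16$, for example, it is $1/5$, against $1/16$ for ER graphs. We know of no earlier threshold for this problem that holds across all vertex-transitive topologies.

The questions turn on how small a ball can be when its radius is a given fraction of the average distance. In Cayley graphs of abelian groups this is controlled by Pl\"unnecke's inequality~\cite[Sec.~4]{GMR10}. That inequality is well known to fail in general groups at small radii, as the union of a subgroup and one further element shows. Tessera and Tointon recover control of large balls under doubling or polynomial growth hypotheses~\cite{TT25,TT24}. We make no growth hypothesis. Our upper bound iterates Ruzsa's triangle inequality~\cite{Ruzsa96,Tao08}, and the main work is a construction showing that this iteration is sharp at large radii and small degree. The construction is a permutational wreath product. Estimating the growth of such groups by the set of lamps that a walk can touch is an idea used by Bartholdi and Erschler~\cite{BE12}, and we keep the degree small with a moving pointer, as in cube-connected cycles~\cite{PV81}.

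Sec.~\ref{sec:model} recalls the coding model, and Sec.~\ref{sec:deployment} defines the worst-case threshold. Sec.~\ref{sec:gain} proves the general bounds. Sec.~\ref{sec:universal} finds the link gains at which the ER threshold is universal, and Sec.~\ref{sec:numerical} gives numerical examples.

\section{Memory-Assisted Source Coding}
\label{sec:model}
We use the model of~\cite{SBF11}. The network is a connected undirected graph on $N$ nodes with hop distance $d(\cdot,\cdot)$. One node $S$ is the source, and a set $\boldsymbol\mu$ of $M$ nodes holds memories that have already learned the source. Every node requests one packet of unit size.

A packet may be sent directly, at a cost of one per hop. It may also be sent to a memory at a cost of $1/g$ per hop, decoded there, and forwarded at the full cost. The link gain $g>1$ is a fixed constant. The \emph{effective distance} from $S$ to $v$ is therefore
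\[
\hat d(S,v)=\min\Big\{d(S,v),\ \min_{\mu\in\boldsymbol\mu}\Big[\frac{d(S,\mu)}{g}+d(\mu,v)\Big]\Big\},
\]
and the network-wide gain, measured in \BH, is
\[
\mc G_S(g)=\frac{\sum_v d(S,v)}{\sum_v\hat d(S,v)} .
\]
For connected ER graphs of logarithmic degree and $M=N^a$ random memories, the gain found in~\cite{SBF11} is asymptotically $1$ if $a<1/g$, and
\begin{equation}
\label{eq:er}
\frac{1}{1+1/g-a}\qquad\text{if } a>1/g .
\end{equation}

\section{Memory Deployment Problem in Symmetric Networks}
\label{sec:deployment}
Let $\mb N_r(v)$ be the set of nodes within distance $r$ of $v$. In a vertex-transitive graph, neither $B(r)=|\mb N_r(v)|$ nor the average distance $\bar d=\frac1N\sum_u d(v,u)$ depends on $v$.

\begin{definition}
A \emph{family} is a sequence of finite connected vertex-transitive graphs with $\bar d\to\infty$.
\end{definition}

\emph{Random placement} means that $\boldsymbol\mu$ is uniform among the sets of $M$ nodes. We write w.h.p.\ for ``with probability tending to one along the family.''

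\begin{definition}
The \emph{worst-case threshold exponent} $\tau(g)$ is the infimum of all $a\in(0,1]$ with the following property. For every family there is a $\delta>0$ such that random placement of $\lceil N^a\rceil$ memories gives $\mc G_S(g)\ge1+\delta$ w.h.p.
\end{definition}

Neither requirement on a family can be dropped. In a complete graph, a memory helps only the node that holds it. In a star of paths of length about $\log N$ with the source at the center, a memory helps only its own path. Both networks need $N^{1-o(1)}$ memories, whatever $g$ is.

We will use the following properties of a vertex-transitive graph.
\begin{enumerate}
\item The diameter is at most $2\bar d$. This follows by averaging $d(u,v)\le d(u,w)+d(w,v)$ over $w$.
\item For $\delta>0$, Markov's inequality gives
\begin{equation}
\label{eq:markov}
B\big((1+\delta)\bar d\big)\ge\frac{\delta}{1+\delta}\,N .
\end{equation}
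\item Under random placement, the law of $\mc G_S(g)$ does not depend on $S$.
\end{enumerate}

\section{Worst-Case Gain of Memory Deployment}
\label{sec:gain}
Every real $h>1$ can be written uniquely as $h=2^k(1+\theta)$ with an integer $k\ge0$ and $0<\theta\le1$. Define
\[
\alpha(h)=\frac1{k+1+\theta},\qquad
\beta(h)=\frac1{k+1+1/\lceil1/\theta\rceil}.
\]
The function $\alpha$ is continuous and decreasing. We have $\alpha\le\beta$, with equality when $1/\theta$ is an integer.

\begin{theorem}
\label{thm:main}
Let $1<h\le g$ and $\epsilon>0$, and put $\sigma=1+1/g-1/h$.
\begin{itemize}
\item[(a)] Let $\Delta(N)\to\infty$ be any function. There is a family with degrees at most $\Delta(N)$ in which $M=O(N^{\alpha(h)-\epsilon})$ memories, however placed, give
\[
\mc G_S(g)\le1/\sigma+o(1)
\]
for all but $o(N)$ sources $S$. Under random placement, this holds w.h.p.\ for any given source.
\item[(b)] There is a $\delta>0$ such that, in every family, random placement of $M=\Omega(N^{\beta(h)+\epsilon})$ memories gives
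\[
\mc G_S(g)\ge1/(\sigma-\delta)
\]
w.h.p., simultaneously for all sources $S$.
\end{itemize}
\end{theorem}

By~\eqref{eq:er}, an ER graph reaches the gain $1/\sigma$ with $N^{1/h}$ memories. The theorem says that in the worst case the exponent $1/h$ must be replaced by one between $\alpha(h)$ and $\beta(h)$. Taking $h=g$, so that $\sigma=1$, gives the threshold.

\begin{corollary}
\label{cor:tau}
For every $g>1$ we have $\alpha(g)\le\tau(g)\le\beta(g)$, and hence $\log_2g<1/\tau(g)\le1+\log_2g$. For integers $k\ge0$ and $m\ge1$,
\[
\tau\Big(2^k\big(1+\tfrac1m\big)\Big)=\frac{1}{k+1+1/m}.
\]
\end{corollary}

The logarithmic bounds use $g\le2^{k+1}$ and $\theta\le\log_2(1+\theta)$.

\begin{IEEEproof}[Sketch of the proof of Theorem~\ref{thm:main}]
For (a), we build graphs in which reaching a typical node requires a long sequence of operations. A walk that omits part of the sequence leaves many coordinates untouched, so balls of radius $(1-1/h)\bar d$ are small. For (b), we show that a jump in the volume of balls near radius $\bar d$ forces a jump at least as large at each of about $\log_2h$ smaller scales. The full proofs follow.
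\end{IEEEproof}

\subsection{The construction}
The graphs are built from a combinatorial template and an expander.

\begin{definition}
A \emph{pattern} is a partition of $[n]=\{1,\ldots,n\}$ into \emph{blocks} $I$, together with positive rational weights $w_I$ that sum to one. The elements of $[n]$ are called \emph{types}.
\end{definition}

\begin{proposition}[\cite{LPS88,HLW06}]
\label{prop:expander}
For every $\delta\in(0,1)$ there are arbitrarily large finite groups $\Lambda$ with symmetric generating sets $T$, of a size depending only on $\delta$, such that every $A\subseteq\Lambda$ with $|A|\ge\delta|\Lambda|$ has $|AT|\ge(1-\delta)|\Lambda|$.
\end{proposition}

This is the expander mixing lemma applied to non-bipartite Ramanujan Cayley graphs of large fixed degree.

Fix a pattern, a number $\delta$, a pair $(\Lambda,T)$ as above, and integers $Q,q\ge2$. Put $L=|\Lambda|$ and assume $L\ge Q$. We call the elements of $\Lambda$ \emph{cells}, and we join each cell $p$ to the cells $p\xi$, $\xi\in T$.

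\emph{Digits and routes.} Each cell $p$ holds $n$ digits $u_{1,p},\ldots,u_{n,p}\in\mathbb Z_Q$. The \emph{view} from $p$ is the array
\[
u|_p=(u_{i,p\xi})_{i\in[n],\,\xi\in T},
\]
with rows indexed by types. A \emph{route} is a pair $P=(P^-,P^+)$ of arrays in $\mathbb Z_Q^{[n]\times T}$ that differ in every entry. Let $\mc P$ be the set of routes. A view is \emph{at stage $i$} of $P$ if its rows with index below $i$ agree with $P^+$ and its rows with index above $i$ agree with $P^-$. No condition is placed on row $i$. For every view and every $i$ there is such a route.

\emph{Lamps and brushes.} For each block $I$, let $\Omega_I$ consist of $c_I$ copies of every function $\omega:\mc P\to I$. Let $\Omega$ be the disjoint union of the sets $\Omega_I$, and choose the integers $c_I$ so that $|\Omega_I|=w_I|\Omega|$. Each cell holds one \emph{lamp}, with a value in $\mathbb Z_q$, for each element of $\Omega$. For $i\in I$ and $P\in\mc P$, define the \emph{brush}
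\[
W(P,i)=\{\omega\in\Omega_I:\omega(P)=i\}.
\]
For a uniform $\omega\in\Omega_I$, the values $\omega(P)$ are independent and uniform on $I$. So the brushes $W(P,i)$, $i\in I$, of one route partition $\Omega_I$, while brushes of distinct routes are independent and overlap wastefully.

\emph{Nodes and edges.} A node is a triple $(p,u,z)$, consisting of a \emph{pointer} $p\in\Lambda$, the digits $u$, and the lamp values $z$. Thus
\begin{equation}
\label{eq:N}
N=L\,Q^{nL}q^{|\Omega|L}.
\end{equation}
An \emph{operation of type $i$} at the cell $p$ chooses a route $P$ such that $u|_p$ is at stage $i$ of $P$. It then assigns arbitrary values to the digit $u_{i,p}$ and to the lamps $W(P,i)$ of the cell $p$. A \emph{move} shifts the pointer along at most $Q$ edges, performs at most one operation at the cell reached, and shifts the pointer along at most $Q$ more edges. Two distinct nodes are adjacent if a move takes one to the other. Moves are reversible, because being at stage $i$ does not depend on row $i$. The degree is bounded independently of $L$.

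The graph is vertex-transitive, since the following maps preserve moves and together act transitively.
\begin{itemize}
\item Multiply the pointer and all cell indices on the left by an element of $\Lambda$.
\item Add a fixed vector to $z$.
\item Add a fixed vector $u^0$ to $u$, and permute the lamps of each cell $p$ as follows. Adding $u^0|_p$ to both arrays of a route is a permutation $P\mapsto P'$ of $\mc P$. It induces a permutation of $\Omega$ that takes each $W(P,i)$ to $W(P',i)$, and this is the one we apply.
\end{itemize}

We put $D=nL$ and first show that $D$ moves are nearly enough to reach a typical node.

\begin{lemma}
\label{lem:distance}
The graph is connected, and $\bar d\le(1+10/Q)D$.
\end{lemma}
\begin{IEEEproof}
Some closed walk of length at most $2L$ visits every cell. A \emph{sweep} follows this walk and performs one operation at each of $j$ chosen cells. It takes at most $j+2L/Q+1$ moves.

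We travel from $(1,0,0)$ to an arbitrary node $(p^*,u^*,z^*)$. Let $Z$ be the number of zero digits of $u^*$, and obtain $u'$ by changing these digits to $1$. For every cell $p$, the pair $P_p=(0,u'|_p)$ is a route. For $i=1,\ldots,n$ in turn, make a sweep that operates with type $i$ and route $P_p$ at every cell $p$. The operation sets $u_{i,p}$ to $u'_{i,p}$ and gives the lamps $W(P_p,i)$ their values in $z^*$. It is allowed, since the rows below index $i$ already agree with $u'$ and the rows above it are still zero. The brushes $W(P_p,i)$, $i\in[n]$, cover $\Omega$, so these sweeps end with $z=z^*$.

Now $n$ further sweeps correct the $Z$ wrong digits without changing any lamp, and at most $L/Q+1$ moves bring the pointer to $p^*$. The total is at most
\[
nL+Z+(2n+1)(2L/Q+1)\le D+Z+9D/Q .
\]
The average of $Z$ over all nodes is $D/Q$.
\end{IEEEproof}

Next we bound what a shorter walk can do. Fix a walk. A lamp is \emph{painted} if it lies in a brush used at its cell. Let $\nu_{i,p}$ be the number of operations of type $i$ at $p$, and let $\nu_{I,p}=\sum_{i\in I}\nu_{i,p}$. We write $\bar\nu_i$ and $\bar\nu_I$ for their averages over cells. If the walk has at most $xD$ moves, then
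\begin{equation}
\label{eq:budget}
\textstyle\sum_i\bar\nu_i\le xn .
\end{equation}
Call the type $i$ \emph{scarce} if $\bar\nu_i\le1-\delta$. Call a block \emph{split} if a scarce type lies strictly between any two of its elements. Let $U_{I,p}$ be the fraction of $\Omega_I$ left unpainted at $p$.

\begin{lemma}
\label{lem:paint}
For every block and every cell,
\begin{equation}
\label{eq:union}
U_{I,p}\ge1-\nu_{I,p}/|I| .
\end{equation}
Outside a set of at most $n\delta L$ exceptional cells, every split block also satisfies
\begin{equation}
\label{eq:indep}
U_{I,p}\ge(1-1/|I|)^{\nu_{I,p}} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first claim is the union bound. Let $j$ be scarce. The set $A$ of cells with no operation of type $j$ has at least $\delta L$ elements. If $p\in AT$, then some entry in row $j$ of the view from $p$ never changes. At a stage $i<j$ of a route $P$, this entry must agree with $P^-$. At a stage $i>j$, it must agree with $P^+$. Hence no route is used at $p$ both with a type below $j$ and with a type above $j$.

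By Proposition~\ref{prop:expander}, this conclusion holds for all scarce $j$ at all but $n\delta L$ cells. At such a cell, distinct brushes used in a split block belong to distinct routes. They are therefore independent, which gives~\eqref{eq:indep}.
\end{IEEEproof}

\begin{definition}
A pattern has \emph{deficit} $\psi:[0,1]\to[0,1]$ if the following holds for all sufficiently small $\delta$ and all $x\in[0,1]$. Every walk of at most $xD$ moves leaves at least a fraction $\psi(x)-2n\delta$ of all lamps unpainted.
\end{definition}

The next lemma turns a deficit into a bound on the gain.

\begin{lemma}
\label{lem:transfer}
Suppose a pattern has a deficit $\psi$ with $\psi(1)=0$ and $\psi(x)>0$ for $x<1$. Let $0<\sigma\le1$, and suppose that
\begin{equation}
\label{eq:oval}
\psi(x)+\psi(y)\ge a
\end{equation}
for all $x,y\in[0,1]$ with $x/g+y\le\sigma$. Then, for every $\epsilon>0$, the conclusion of Theorem~\ref{thm:main}(a) holds with $a$ in place of $\alpha(h)$.
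\end{lemma}
\begin{IEEEproof}
At a node within distance $xD$ of $(1,0,0)$, at least a fraction $\psi(x)-2n\delta$ of the lamps are zero. There are at most $2^{|\Omega|L}$ choices for the set of zero lamps, so
\[
B(xD)/N\le\big(2\,q^{-\psi(x)+2n\delta}\big)^{|\Omega|L}.
\]
Take a sequence of parameters with $\delta\to0$ and $Q\to\infty$. At each step choose $q\to\infty$ so large that, by~\eqref{eq:N}, $|\Omega|L\log q=(1-o(1))\log N$ uniformly in $L$. Then choose $L\ge Q$ so large that the degree is at most $\Delta(N)$. Along this sequence,
\begin{equation}
\label{eq:balls}
B(xD)\le N^{1-\psi(x)+o(1)}
\end{equation}
uniformly in $x\in[0,1]$. In particular, all but $o(N^2)$ pairs $(S,v)$ have $d(S,v)\ge(1-o(1))D$. With Lemma~\ref{lem:distance} this gives $\bar d\sim D$, so the sequence is a family.

Fix any set of $M=O(N^{a-\epsilon})$ memories. We count the pairs $(S,v)$ for which some memory $\mu$ satisfies
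\[
d(S,\mu)/g+d(\mu,v)\le\sigma D .
\]
Put $x=\min\{1,d(S,\mu)/D\}$ and $y=d(\mu,v)/D$. Then $x,y\in[0,1]$ and $x/g+y\le\sigma$. By~\eqref{eq:oval} and~\eqref{eq:balls}, each choice of $(\mu,x,y)$ accounts for at most $N^{2-a+o(1)}$ pairs. Here, when $x=1$, we bound the number of sources by $N=N^{1-\psi(1)}$. There are at most $(D+1)^2$ values of $(x,y)$, and $D\le\log_2N$. So the count is at most $N^{2-\epsilon+o(1)}$.

Thus $\hat d(S,v)\ge(\sigma-o(1))D$ for all but $o(N^2)$ pairs. By Markov's inequality, all but $o(N)$ sources have
\[
\textstyle\sum_v\hat d(S,v)\ge(\sigma-o(1))N\bar d .
\]
These estimates are uniform over placements. The claim about random placement therefore follows from property~3 in Sec.~\ref{sec:deployment}.
\end{IEEEproof}

It remains to choose the pattern. We pair each type with its mirror image and give the outer pairs more weight, as in Fig.~\ref{fig:pattern}. A walk that saves on an inner type splits all the blocks around it. A walk that saves on an outer type loses part of a heavy block.

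\begin{figure}
\centering
\begin{tikzpicture}[xscale=0.9,yscale=0.55]
\foreach \i in {1,...,8}{
  \node[circle,fill=black,inner sep=1.6pt] at (\i,0) {};
  \node[below] at (\i,-0.1) {\small$\i$};}
\draw[thick] (1,0)--(1,4)--(8,4)--(8,0);
\draw[thick] (2,0)--(2,3)--(7,3)--(7,0);
\draw[thick] (3,0)--(3,2)--(6,2)--(6,0);
\draw[thick] (4,0)--(4,1)--(5,1)--(5,0);
\node at (4.5,4.4) {\small$1/2$};
\node at (4.5,3.4) {\small$1/4$};
\node at (4.5,2.4) {\small$1/8$};
\node at (4.5,1.4) {\small$1/8$};
\end{tikzpicture}
\caption{Blocks and weights for $h=8$. A walk of $7D/8$ moves leaves at least about a quarter of the lamps unpainted.}
\label{fig:pattern}
\end{figure}

\begin{lemma}
\label{lem:dyadic}
For every rational $h>1$ there is a pattern with deficit
\[
\psi(x)=\alpha(h)\min\{1,\,h(1-x)\}.
\]
\end{lemma}
\begin{IEEEproof}
Write $\alpha=\alpha(h)$. If $h\le2$, then $\alpha=1/h$ and we take $n=1$. By~\eqref{eq:budget} and~\eqref{eq:union}, the unpainted fraction is at least $1-x\ge\psi(x)$.

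Let $h=2^k(1+\theta)>2$, so that $k\ge1$. Write $h=n/s$ with integers $n,s$ and $n$ even. The blocks are $I_\ell=\{\ell,n+1-\ell\}$ for $1\le\ell\le n/2$. The \emph{level} $j(\ell)$ is the least integer $j\ge0$ with $\ell\le2^js$, and the weight of $I_\ell$ is
\[
w_\ell=\alpha\,2^{1-j(\ell)}/s .
\]
Level $0$ has total weight $2\alpha$, each of the levels $1,\ldots,k-1$ has total weight $\alpha$, and level $k$ has total weight $\theta\alpha$. So the weights sum to one.

Consider a walk of at most $xD$ moves. Let $c$ be the largest index for which $I_c$ contains a scarce type, and let $c=1$ if no type is scarce. Every block $I_\ell$ with $\ell<c$ is split. None of the $n-2c$ types in the blocks beyond $I_c$ is scarce, so~\eqref{eq:budget} gives
\begin{equation}
\label{eq:outer}
\sum_{\ell\le c}\bar\nu_{I_\ell}\le2c-n(1-x)+n\delta .
\end{equation}

Put $j=j(c)$ and $\lambda=\alpha2^{-j}/s\le1$, so that $w_\ell=\lambda2^{1+j-j(\ell)}$. Fix a cell $p$ that is not exceptional, and abbreviate $U_\ell=U_{I_\ell,p}$ and $\nu_\ell=\nu_{I_\ell,p}$. For $\ell<c$, we use~\eqref{eq:indep} and the inequality $2^y\ge1+y$, valid for all integers $y$, to get
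\begin{align*}
w_\ell U_\ell+\lambda\nu_\ell
&\ge\lambda\big(2^{1+j-j(\ell)-\nu_\ell}+\nu_\ell\big)\\
&\ge\lambda\big(2+j-j(\ell)\big).
\end{align*}
The final bound also holds for $\ell=c$, because~\eqref{eq:union} gives $w_cU_c+\lambda\nu_c\ge2\lambda$. For each $i<j$, exactly $2^is$ of the indices $\ell\le c$ have level at most $i$. Hence $\sum_{\ell\le c}(j-j(\ell))=s(2^j-1)$, and
\[
\sum_{\ell\le c}\big(w_\ell U_\ell+\lambda\nu_\ell\big)\ge\lambda\big(2c+s(2^j-1)\big).
\]
At an exceptional cell this inequality fails by at most $\sum_\ell w_\ell=1$. We average over the cells and subtract $\lambda$ times~\eqref{eq:outer}. The unpainted fraction is at least
\begin{multline*}
\lambda\big(s(2^j-1)+n(1-x)\big)-2n\delta\\
=\alpha\big((1-2^{-j})+2^{-j}h(1-x)\big)-2n\delta .
\end{multline*}
The last bracket is a convex combination of $1$ and $h(1-x)$, so it is at least their minimum.
\end{IEEEproof}

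\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
Choose a rational $h'\ge h$ with $\alpha(h')>\alpha(h)-\epsilon/2$, and let $\psi$ be the deficit that Lemma~\ref{lem:dyadic} gives for $h'$. If $x,y\in[0,1]$ and $x/g+y\le\sigma$, then
\[
(1-x)+(1-y)\ge\frac{1-x}{g}+(1-y)\ge\frac1h\ge\frac1{h'} .
\]
Hence $\psi(x)+\psi(y)\ge\alpha(h')$. Now apply Lemma~\ref{lem:transfer} with $a=\alpha(h')$ and with $\epsilon/2$ in place of $\epsilon$.
\end{IEEEproof}

\subsection{A guarantee for every family}
For part (b) we need a lower bound on the size of neighborhoods. Write $b(r)=\log B(r)$. The next lemma is Ruzsa's triangle inequality~\cite{Ruzsa96,Tao08} for balls. We include the proof because our graphs need not be Cayley graphs.

\begin{lemma}
\label{lem:ruzsa}
In a vertex-transitive graph, all integers $r_1,r_2,t\ge0$ satisfy
\[
b(r_1+r_2)+b(t)\le b(r_1+t)+b(r_2+t).
\]
\end{lemma}
\begin{IEEEproof}
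There are $NB(r_1+t)B(r_2+t)$ triples $(u,w,v)$ with $d(u,w)\le r_1+t$ and $d(w,v)\le r_2+t$. For each of the $NB(r_1+r_2)$ pairs $(u,v)$ with $d(u,v)\le r_1+r_2$, choose a node $w_0$ with $d(u,w_0)\le r_1$ and $d(w_0,v)\le r_2$. Each of the $B(t)$ nodes $w\in\mb N_t(w_0)$ completes such a triple.
\end{IEEEproof}

\begin{lemma}
\label{lem:jump}
Let $r,c,k\ge0$ and $s\ge1$ be integers with $2^k(c+s)\le r+s$, and put $J=b(r+s)-b(r)$. Then $b(r)\ge b(c)+kJ$. If $m$ is a positive integer with $mc\ge s$, then also $b(c)\ge J/m$.
\end{lemma}
\begin{IEEEproof}
For an integer $0\le t\le r$, Lemma~\ref{lem:ruzsa} with $r_1=r-t$ and $r_2=t+s$ gives
\begin{equation}
\label{eq:step}
b(2t+s)\ge b(t)+J .
\end{equation}
The numbers $t_i=2^i(c+s)-s$ satisfy $t_0=c$, $t_{i+1}=2t_i+s$ and $t_k\le r$. Applying~\eqref{eq:step} $k$ times proves the first claim. With $t=0$, it gives $b(s)\ge J$. The case $t=0$ of Lemma~\ref{lem:ruzsa} shows that $b$ is subadditive, so $m\,b(c)\ge b(mc)\ge b(s)\ge J$.
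\end{IEEEproof}

Taking $c=0$ shows that, for integers $K\ge1$,
\begin{equation}
\label{eq:continuity}
b(r+s)-b(r)\le\frac{\log N}{K}\quad\text{if } 2^Ks\le r .
\end{equation}

\begin{lemma}
\label{lem:volume}
For $h>1$ and $\epsilon>0$ there is a $\delta\in\big(0,\frac12(1-1/h)\big)$ such that, in every family and for all large $N$,
\[
B\big((1-1/h-2\delta)\bar d\big)\ge N^{1-\beta(h)-\epsilon}.
\]
\end{lemma}
\begin{IEEEproof}
Fix an integer $K>2/\epsilon$ and put $\delta=2^{-K-2}(1-1/h)$. Write $h=2^k(1+\theta)$, and set $m=\lceil1/\theta\rceil$,
\[
s=\lceil\bar d/h\rceil,\qquad c=\lceil\theta s\rceil,\qquad r=2^k(c+s)-s .
\]
Then $mc\ge s$, $r+s=\bar d+O(1)$ and $r=(1-1/h)\bar d+O(1)$. Lemma~\ref{lem:jump} gives $b(r)\ge(k+1/m)\big(b(r+s)-b(r)\big)$, that is,
\[
b(r)\ge(1-\beta(h))\,b(r+s).
\]
For large $\bar d$, we may apply~\eqref{eq:continuity} to the radii $r+s$ and $\lfloor(1+\delta)\bar d\rfloor$. With~\eqref{eq:markov}, this gives
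\[
b(r+s)\ge(1-1/K)\log N-O(1).
\]
We may also apply~\eqref{eq:continuity} to the radii $r_0=\lfloor(1-1/h-2\delta)\bar d\rfloor$ and $r$. Altogether, $b(r_0)\ge(1-\beta(h)-2/K)\log N-O(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Take $\delta$ from Lemma~\ref{lem:volume} for $\epsilon/2$, and put $R=(1-1/h-2\delta)\bar d$. The expected number of memories in a ball of radius $R$ is
\[
M_0=MB(R)/N=\Omega(N^{\epsilon/2}).
\]
Let $\eta=N^{-\epsilon/8}$. The Chernoff and Hoeffding bounds hold for sampling without replacement~\cite{Hoeffding63}. So a given ball contains fewer than $(1-\eta)M_0$ memories with probability at most $e^{-\eta^2M_0/2}$. Since distances lie in $[0,2\bar d]$, a given source has $\sum_\mu d(S,\mu)>(1+\eta)M\bar d$ with probability at most $e^{-\eta^2M/2}$. By the union bound, w.h.p.\ none of these $2N$ events occurs.

We bound $\hat d(S,v)$ by the average cost of serving $v$ through the memories in $\mb N_R(v)$. Each memory lies in $B(R)$ such balls, so
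\begin{align*}
\sum_v\hat d(S,v)
&\le NR+\frac{B(R)}{g(1-\eta)M_0}\sum_{\mu}d(S,\mu)\\
&\le N\bar d\,\Big(1-\frac1h-2\delta+\frac{1+\eta}{g(1-\eta)}\Big).
\end{align*}
For large $N$ this is at most $(\sigma-\delta)N\bar d$.
\end{IEEEproof}

Two consequences for ball growth are worth recording. First, Lemma~\ref{lem:jump} shows that every vertex-transitive graph satisfies
\[
B(2^ks)\le B\big((2^k-1)s\big)^{1+1/k}
\]
for integers $k,s\ge1$. For $k\ge2$, the graphs built from Lemma~\ref{lem:dyadic} with $h=n=2^k$ show that the exponent cannot be lowered, even for large $s$. Indeed, they have $B((1-2^{-k})D)\le N^{k/(k+1)+o(1)}$ by~\eqref{eq:balls}, and $B(D)=N^{1-o(1)}$ by~\eqref{eq:markov} and~\eqref{eq:continuity}.

Second, in a Cayley graph of an abelian group, $B(r)^{1/r}$ is nonincreasing~\cite[Sec.~4]{GMR10}. With~\eqref{eq:markov}, this gives Lemma~\ref{lem:volume} with $1/h$ in place of $\beta(h)$. So $N^{1/g+\epsilon}$ random memories suffice in every family of abelian Cayley graphs, and the larger exponents are a noncommutative effect.

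\section{Universality of the Erd\H{o}s-R\'enyi Threshold}
\label{sec:universal}
For $g>2$, Corollary~\ref{cor:tau} already gives $\tau(g)\ge\alpha(g)>1/g$. For $g\le2$ we have $\alpha(g)=1/g$, and a second pattern is needed to decide when the ER exponent is the worst one.

\begin{theorem}
\label{thm:iff}
Let $g>1$. If $g=1+1/m$ for a positive integer $m$, then $\tau(g)=1/g$. Otherwise $\tau(g)>1/g$.
\end{theorem}
\begin{IEEEproof}
The first claim is the case $k=0$ of Corollary~\ref{cor:tau}. For the second, put $t=1-1/g$. By hypothesis $1/t$ is not an integer, so $m=\lceil1/t\rceil\ge2$ satisfies
\[
(m-1)t<1<mt .
\]
Fix $y_0$ with $t<y_0<1/(m-1)$. Let $n=(m-1)s+1$, where $s$ is a large integer; in particular $s-1>y_0n$. Put $Y=(m-1)n+m$. The pattern has one block
\[
I=\{1,\,1+s,\,\ldots,\,1+(m-1)s\}
\]
of weight $m^2/Y$. Each of the other $n-m$ types is a block by itself, of weight $(m-1)/Y$. These weights sum to one. We claim that the pattern has deficit
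\[
\psi(x)=\frac{m-1}{Y}\Big(n(1-x)+\mb 1\{x\le y_0\}\Big).
\]

Fix a walk of at most $xD$ moves and a cell $p$, and write $\nu=\nu_{I,p}$. By~\eqref{eq:union}, a singleton block $\{i\}$ has $U_{\{i\},p}\ge1-\nu_{i,p}$, and
\begin{equation}
\label{eq:big1}
m^2U_{I,p}\ge m\max\{m-\nu,0\}\ge(m-1)(m-\nu).
\end{equation}
Summing with the weights and using~\eqref{eq:budget}, we find that the unpainted fraction is at least $(m-1)n(1-x)/Y$.

Now let $x\le y_0$, and let $\delta$ be so small that $(s-1)(1-\delta)>y_0n$. By~\eqref{eq:budget}, any $s-1$ types include a scarce one, so $I$ is split. Outside the exceptional cells, \eqref{eq:indep} gives
\begin{equation}
\label{eq:big2}
m^2U_{I,p}\ge m^2(1-1/m)^{\nu}\ge(m-1)(m+1-\nu).
\end{equation}
The last inequality is an equality at $\nu=1$ and $\nu=2$, so by convexity it holds at all integers $\nu$. Using~\eqref{eq:big2} in place of~\eqref{eq:big1} raises the bound by at least $(m-1)/Y-n\delta$. This proves the claim.

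Let $x,y\in[0,1]$ satisfy $x/g+y\le1$. If $y\le t$, then $1-y\ge1/g$. If $y>t$, then $1-x\ge g(y-t)$ and $1-y=1/g-(y-t)$. In both cases,
\[
(1-x)+(1-y)\ge1/g+(g-1)\max\{y-t,0\}.
\]
For $y\le y_0$, it follows that
\[
\psi(x)+\psi(y)\ge\frac1g\cdot\frac{(m-1)n+(m-1)g}{(m-1)n+m}.
\]
This exceeds $1/g$, because $mt>1$ is equivalent to $(m-1)g>m$. For $y>y_0$, it follows that
\[
\psi(x)+\psi(y)\ge\frac{(m-1)n}{(m-1)n+m}\Big(\frac1g+(g-1)(y_0-t)\Big),
\]
which exceeds $1/g$ when $s$ is large. So~\eqref{eq:oval} holds with $\sigma=1$ and some $a>1/g$, and Lemma~\ref{lem:transfer} gives $\tau(g)\ge a$.
\end{IEEEproof}

\section{Numerical Examples}
\label{sec:numerical}
Table~\ref{tab:values} compares the ER exponent with the worst-case exponent given by Corollary~\ref{cor:tau} and Theorem~\ref{thm:iff}. The two agree at the link gain $1.25$ used in~\cite{SBF11}, and they separate as $g$ grows.

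\begin{table}[h]
\centering
\caption{Threshold exponents under random placement}
\label{tab:values}
\begin{tabular}{c|c|c}
$g$ & ER exponent $1/g$ & worst case $\tau(g)$\\ \hline
$1.25$ & $4/5$ & $4/5$\\
$1.75$ & $4/7$ & in $(4/7,\,2/3]$\\
$2$ & $1/2$ & $1/2$\\
$3$ & $1/3$ & $2/5$\\
$4$ & $1/4$ & $1/3$\\
$7$ & $1/7$ & in $[4/15,\,2/7]$\\
$10$ & $1/10$ & $4/17$\\
$16$ & $1/16$ & $1/5$
\end{tabular}
\end{table}

Take $g=16$ and $M=N^a$. For $a$ just below $1/5$, the ER gain~\eqref{eq:er} is about $1.16$, while Theorem~\ref{thm:main}(a) gives a family with no asymptotic gain. As $a$ approaches $1/3$, the ER gain approaches $48/35\approx1.37$. Theorem~\ref{thm:main} with $h=4$ shows that the worst-case gain passes through $16/13\approx1.23$ at that point.

These values are asymptotic, and the extremal graphs are far too large to simulate. We have not determined $\tau(g)$ exactly when $g=2^k(1+\theta)$ and $1/\theta$ is not an integer. In that case the bounds of Corollary~\ref{cor:tau} locate $1/\tau(g)$ in an interval of length less than $1/2$.

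\end{document}
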